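# Null Steps or Short Steps: The Worst-Case Complexity of Proximal Cutting Plane Algorithms for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawphongpanich (1991) showed that proximal minimization with cutting planes does not need null steps in order to converge. This paper determines the price of omitting them in a monotone variational inequality whose convex term is approximated by cuts. Let the mapping be $K$-Lipschitz, the cuts have slopes at most $M$, and the feasible set have diameter at most $D\le M/K$. An algorithm has *pace* $h$ if its proximal parameter is always at least $h$ times the age of its prox-center. We count iterations, in the worst case over all dimensions, until some convex combination of the trial points has dual gap at most $\varepsilon$.

For small $\varepsilon$ there is a threshold. If $h\le\varepsilon/(4M^2)$, then $O(M^2D^2/\varepsilon^2)$ iterations suffice. If $h\ge2^{14}\varepsilon/M^2$, then the best algorithm of pace $h$ needs $\exp(\Theta(hKM^2D^2/\varepsilon^2))$ iterations, even when it keeps every cut. For fixed $h$, one problem with $O(\varepsilon^{-6})$ variables defeats all such algorithms. In contrast, every fixed proximal parameter gives a polynomial bound if null steps are allowed to run long enough, or if the problem is a saddle point problem with cuts on one side only.

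KEY WORDS: Proximal Minimization, Cutting Planes, Bundle Methods, Null Steps, Variational Inequalities, Complexity

## 1. Introduction

The subject of this paper is the following problem.

$$VI:\quad\text{Find }u^*\in U\text{ such that }\ F(u^*)\cdot(u-u^*)+\mathcal L(u)-\mathcal L(u^*)\ge0\quad\forall\,u\in U.$$

Here $U\subset R^m$ is a nonempty compact convex set of Euclidean diameter at most $D$. The mapping $F$ is monotone and $K$-Lipschitz on $U$. The function $\mathcal L$ is accessible only through the subproblem

$$\mathcal L(u)=\max_{x\in X}\{f(x)+u\cdot g(x)\},\qquad\text{where }\|g(x)\|\le M\ \ \forall\,x\in X.\tag{1}$$

Accuracy is measured by the dual gap function (cf. Hearn et al., 1984)

$$G(u)=\max_{w\in U}\{F(w)\cdot(u-w)+\mathcal L(u)-\mathcal L(w)\}.$$

On $U$, it is convex and nonnegative, and it vanishes exactly at the solutions.

When $F=0$, the problem is to minimize a Lagrangian dual function, and $G(u)=\mathcal L(u)-\min_U\mathcal L$. Another special case is

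$$\min_{y\in Y}\max_{z\in Z}\{\mathcal L_1(y)+y\cdot Sz-\mathcal L_2(z)\},\tag{2}$$

for which $F(y,z)=(Sz,-S^ty)$, $\mathcal L=\mathcal L_1+\mathcal L_2$, and $G$ is the duality gap. With polyhedral data, (2) is a linear program. Cuts for $\mathcal L_1$ generate its rows, and cuts for $\mathcal L_2$ generate its columns.

A bundle method holds its prox-center fixed, through a series of null steps, until a test is passed. For minimization, Lawphongpanich (1991) removed the test and moved the center at every iteration. The resulting algorithm, PMCP, was shown to have a solution among its limit points, and this was attributed to the monotone growth of the approximating function. No rate was given. That paper reaches variational inequalities by minimizing the dual gap function, so that each cut requires the global maximization of a generally nonconcave function. Here $F$ stays in the master problem, as in the proximal point algorithm (Rockafellar, 1976).

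The question is whether accumulating cuts can really do the work of null steps. This paper shows that, for minimization and for saddle point problems with cuts on one side, it can do so at polynomial cost. For $VI$, and already for (2), it cannot. With proximal parameter at least $c$, a bundle method must be prepared to take on the order of $cM^2/\varepsilon$ null steps in a row, or it needs exponentially many iterations. The lower bound allows adaptive tests, damping, inertia and varying parameters. PMCP matches it up to an absolute constant in the exponent.

For minimization with null steps, polynomial bounds are due to Kiwiel (2000), Liang and Monteiro (2021), and Díaz and Grimmer (2023). Guigues et al. (2024) cap the number of null steps and adapt the proximal parameter. Asi and Duchi (2019) analyze model-based iterations with short steps and no test. Salmon et al. (2004) give a bundle method with null steps for problems of the form $VI$. Exponential lower bounds are known for the cutting plane algorithm (Nemirovski's example; see Nesterov, 2004) and for the double oracle algorithm (Zhang and Sandholm, 2024). Neither algorithm has a proximal term. The lower bound below holds in the presence of that term, and to our knowledge it is the first to show that null steps are needed when all cuts are kept.

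Section 2 classifies the algorithms. Section 3 proves the upper bounds for PMCP, and Section 4 proves the lower bound and the threshold. Section 5 shows that null steps restore a polynomial bound, and Section 6 concludes.

## 2. Classification of Algorithms

The following scheme extends the generic algorithm of Lawphongpanich (1991), which is the case $F=0$. A *cut at* $u^k$ is an affine function $\ell_k(u)=f(x^k)+u\cdot g(x^k)$, where $x^k$ solves (1) at $u^k$.

**A GENERIC ALGORITHM**

**Step 1:** Given $u^1\in U$, compute a cut $\ell_1$ at $u^1$. Put $v^1=u^1$ and $k=1$.

**Step 2:** Let $L^k=\max_{i\le k}\ell_i$ and choose $c_k\in(0,\infty]$. Find $u^{k+1}\in U$ such that

$$\Big[F(u^{k+1})+\frac{u^{k+1}-v^k}{c_k}\Big]\cdot(u-u^{k+1})+L^k(u)-L^k(u^{k+1})\ge0\quad\forall\,u\in U.\tag{3}$$

**Step 3:** Compute a cut $\ell_{k+1}$ at $u^{k+1}$ and the error $\delta_{k+1}=\mathcal L(u^{k+1})-L^k(u^{k+1})$.

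**Step 4:** Choose the prox-center $v^{k+1}$ in the affine hull of $u^1,\dots,u^{k+1}$. Increase $k$ by one and go to Step 2.

The master problem (3) has a solution because $U$ is compact and convex and $F$ is continuous. An algorithm *reaches accuracy $\varepsilon$ in $N$ iterations* if $G\le\varepsilon$ at some convex combination of the trial points $u^1,\dots,u^{N+1}$.

Define the *age* of the prox-center by

$$A_k=\min\Big\{\sum_{j\le k}|\theta_j|(k+1-j):\ \sum_{j\le k}\theta_j=1,\ \sum_{j\le k}\theta_ju^j=v^k\Big\}.$$

An algorithm *has pace $h$* if $c_k\ge hA_k$ for all $k$. Thus $h$ is a lower bound on the proximal parameter per iteration spent at a center.

**The cutting plane (CP) algorithm:** Here $c_k=\infty$, so CP has every pace.

**Proximal minimization with cutting planes (PMCP):** Here $c_k=c<\infty$ and $v^k=u^k$, so the pace is $c$. The name is retained when $F\ne0$.

**Damped and inertial variants:** Let $c_k\ge c$ and $0<\theta\le1$. The rule $v^{k+1}=(1-\theta)v^k+\theta u^{k+1}$ has pace $\theta c$. The rule $v^{k+1}=u^{k+1}+\theta(u^{k+1}-u^k)$ has pace $c/(1+3\theta)$.

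**Bundle methods:** Each step is either serious ($v^{k+1}=u^{k+1}$) or null ($v^{k+1}=v^k$). If $c_k\ge c$ and there are never $W$ null steps in a row, the method has pace $c/W$, whatever test it uses. The method PMSB of Section 5 has no such cap.

Table 1 summarizes the results.

| Algorithm | Problem | Iterations |
|---|---|---|
| PMCP | cuts on one side only | $O(\varepsilon^{-4})$ |
| PMCP | $VI$ | $\exp(\Theta(\varepsilon^{-2}))$ |
| Any algorithm of fixed pace | $VI$ | $\exp(\Omega(\varepsilon^{-2}))$ |
| PMSB | $VI$ | polynomial in $1/\varepsilon$, of degree depending on $cK$ |

Table 1: Worst case over all dimensions, for fixed positive $c,K,M,D$ and $\varepsilon\to0$

## 3. Convergence of PMCP

The first lemma collects two standard estimates.

**Lemma 1.** *In the generic algorithm, $0\le\delta_{k+1}\le2M\|u^{k+1}-u^k\|$. If $c_k=c<\infty$, then for every $w\in U$,*

$$\begin{aligned}&F(w)\cdot(u^{k+1}-w)+\mathcal L(u^{k+1})-\mathcal L(w)\\&\qquad\le\delta_{k+1}+\frac1{2c}\big(\|v^k-w\|^2-\|u^{k+1}-w\|^2-\|u^{k+1}-v^k\|^2\big).\end{aligned}\tag{4}$$

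**Proof:** We have $0\le\delta_{k+1}\le(\ell_{k+1}-\ell_k)(u^{k+1})$. The function $\ell_{k+1}-\ell_k$ is $2M$-Lipschitz and nonpositive at $u^k$, which gives the first claim. For (4), put $u=w$ in (3), and use $L^k(w)\le\mathcal L(w)$ and the monotonicity of $F$. □

For PMCP, let

$$\bar u^N=\frac1N\sum_{k=1}^Nu^{k+1},\qquad\sigma_N^2=\frac1N\sum_{k=1}^N\|u^{k+1}-u^k\|^2.$$

Averaging (4) gives

$$G(\bar u^N)\le2M\sigma_N-\frac{\sigma_N^2}{2c}+\frac{D^2}{2cN}\le2cM^2+\frac{D^2}{2cN}.\tag{5}$$

The last bound is the usual subgradient estimate, and it is useful only for short steps. For a fixed $c$, it must be shown that $\sigma_N\to0$. There is no objective function to telescope, and the next lemma controls the resulting defect. It is a form of Hilbert's inequality.

**Lemma 2.** *Let $p^1,\dots,p^n\in U$ and $\lambda_1,\dots,\lambda_n\in R$. Define*

$$P_{jk}=2(\lambda_k-\lambda_j)+(F(p^j)+F(p^k))\cdot(p^k-p^j),$$

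*and let $B=\max_j|P_{1j}|$ and $r=\max_j\|p^j-p^1\|$. For integers $1\le T_1\le T_2<n$,*

$$\sum_{t=T_1}^{T_2}\frac1t\sum_{j=1}^{n-t}P_{j,j+t}\le2T_2B+8nKr^2.$$

**Proof:** Put $e^j=p^j-p^1$ and $y^j=F(p^j)-F(p^1)$, and extend both sequences by zero to all integers $j$. Expansion shows that

$$P_{jk}=P_{1k}-P_{1j}+(y^j\cdot e^k-y^k\cdot e^j).\tag{6}$$

For each $t$, the sum of $P_{1,j+t}-P_{1j}$ over $j$ telescopes to at most $2tB$. These terms therefore contribute at most $2T_2B$. The others contribute

$$\sum_jy^j\cdot\sum_{t=T_1}^{T_2}\frac{e^{j+t}-e^{j-t}}t.$$

The inner sum is a convolution whose Fourier multiplier has modulus $2|\sum_{t=T_1}^{T_2}\sin(t\omega)/t|$. All partial sums of $\sum_{t\ge1}\sin(t\omega)/t$ have absolute value below 2 (Gronwall, 1912), so this modulus is at most 8. Since $\|e^j\|\le r$ and $\|y^j\|\le Kr$, Parseval's identity and the Cauchy–Schwarz inequality give the bound $8nKr^2$. □

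**Theorem 3.** *For PMCP with any $c>0$, any integer $T\ge2$ and any $N\ge T^3$,*

$$\sigma_N^2\le\frac8{\ln T}\Big(cKD^2+\frac{D^2+cMD}T\Big).$$

*In particular, $G(\bar u^N)=O(1/\sqrt{\ln N})$, uniformly in the dimension.*

**Proof:** Let $p^j=u^{j+1}$ for $0\le j\le N$. For $j\ge1$, let $d^j=p^j-p^{j-1}$ and $\lambda_j=L^j(p^j)$. We apply Lemma 2 to $p^1,\dots,p^N$.

For $j<k$, put $u=p^k$ in the $j$th master problem. Since $L^j(p^k)\le\lambda_k$ and $F$ is monotone,

$$cP_{jk}\ge2d^j\cdot(p^j-p^k)=\|d^j\|^2+\|p^k-p^j\|^2-\|p^k-p^{j-1}\|^2.\tag{7}$$

In particular, $P_{1k}\ge-2D^2/c$. In the other direction, monotonicity, the $k$th master problem at $u=p^1$, and Lemma 1 give

$$\begin{aligned}P_{1k}&\le2\big[\lambda_k-\lambda_1+F(p^k)\cdot(p^k-p^1)\big]\\&\le2\big[L^k(p^1)-\lambda_1+D^2/c\big]\le4MD+2D^2/c.\end{aligned}$$

Hence $cB\le4cMD+2D^2$.

Let $\gamma_t=\sum_{j=1}^{N-t}\|p^{j+t}-p^j\|^2$, so that $0\le\gamma_t\le ND^2$. Summing (7) with $k=j+t$ yields

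$$c\sum_{j=1}^{N-t}P_{j,j+t}\ge(N\sigma_N^2-tD^2)+\gamma_t-(\gamma_{t+1}+D^2).$$

Divide by $t$ and sum over $T\le t\le T^2$. Summation by parts gives $\sum_t(\gamma_{t+1}-\gamma_t)/t\le ND^2/T$, and $\sum_t1/t\ge\ln T$. By Lemma 2,

$$N\sigma_N^2\ln T\le2T^2D^2+\frac{ND^2}T+2T^2(4cMD+2D^2)+8NcKD^2.$$

Since $T^2/N\le1/T$, the first claim follows. The second follows from (5) with $T=\lfloor N^{1/3}\rfloor$. □

The logarithmic rate disappears when all cuts move a saddle function in the same direction.

**Theorem 4.** *Let $U=Y\times Z$ and $F=(\nabla_y\Phi,-\nabla_z\Phi)$, where $\Phi(y,z)$ is convex in $y$ and concave in $z$. Suppose that the affine functions in (1) depend on $y$ only. Then PMCP with any $c>0$ satisfies*

$$\sigma_N^2\le\frac{2(D^2+4cMD)}{\sqrt N},$$

*and hence $G(\bar u^N)=O(N^{-1/4})$, uniformly in the dimension.*

**Proof:** Let $(\hat y^k,\hat z^k)$ be a saddle point of $L^k(y)+\Phi(y,z)$ on $Y\times Z$, with value $\mu_k$. The $\mu_k$ are nondecreasing. Also $\mu_N-\mu_1\le2MD$, because $\mathcal L-\ell_1\le2MD$ on $U$.

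For $i\le k\le j$, test (3) at $w=(\hat y^j,\hat z^i)$, which pairs a late minimizer with an early maximizer. Writing $u^{k+1}=(y,z)$ and using $L^i\le L^k\le L^j$,

$$\begin{aligned}\frac1c(u^{k+1}-u^k)\cdot(u^{k+1}-w)&\le\big[L^k(\hat y^j)+\Phi(\hat y^j,z)\big]-\big[L^k(y)+\Phi(y,\hat z^i)\big]\\&\le\mu_j-\mu_i.\end{aligned}$$

Summing over $k$ gives

$$\sum_{k=i}^j\|u^{k+1}-u^k\|^2\le D^2+2c(j-i+1)(\mu_j-\mu_i).$$

Divide $1,\dots,N$ into at most $2\sqrt N$ consecutive blocks of length at most $2\sqrt N$, and add these inequalities. The bound on $G$ follows from (5). □

Theorem 4 includes the case $F=0$. It does not apply to (2), where the cuts for $\mathcal L_1$ raise the saddle function and those for $\mathcal L_2$ lower it.

## 4. The Need for Null Steps

Lemma 5 and Theorem 6 assume that

$$KD\le M,\qquad0<\varepsilon\le KD^2/64,\qquad2^{14}\varepsilon/M^2\le h<\infty.\tag{8}$$

Put

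$$E=\frac{hKM^2D^2}{\varepsilon^2},\qquad N=\lfloor\exp(2^{-20}E)\rfloor.$$

Under (8), $2^{-20}E\ge KD^2/(64\varepsilon)\ge1$, so $N\ge2$.

It is convenient to identify $R^{2d}$ with $\mathbb C^d$. The Hermitian product $\langle u,w\rangle$ is linear in $u$, and $u\cdot w=\operatorname{Re}\langle u,w\rangle$. The mapping will be

$$F(u)=\mathrm iKu,$$

which is linear, skew-symmetric and $K$-Lipschitz.

The construction has two components. The first rotates at many frequencies at once, in such a way that $F(u^k)$ has a positive product with the direction to every later point. Old cuts then stay slack. Sustaining this for $N$ steps costs a squared radius of order only $\ln N$. This is the logarithm familiar from triangular truncation (Kwapień and Pełczyński, 1970). The second component is a small sawtooth, which makes the newest cut large at the current point.

**Lemma 5.** *Under (8), there exist points $u^1,\dots,u^{N+1},\hat u$ and vectors $n^1,\dots,n^N$ in some $\mathbb C^d$, and a real affine function $\ell_0$, with the following properties. Put*

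$$\ell_k(u)=(n^k-F(u^{k+1}))\cdot(u-u^{k+1}),\qquad1\le k\le N.$$

*The points have norm at most $D/2$, and $\ell_0,\dots,\ell_N$ have slopes of norm at most $M$. For $1\le k\le N$:*

*(a) $n^k\cdot(w-u^{k+1})>\frac3{2h}|\langle w-u^{k+1},u^{l+1}-u^l\rangle|$ whenever $1\le l\le k$ and $w$ is $\hat u$ or some $u^j$ with $j\ne k+1$;*

*(b) $\ell_k(u^j)<0$ for $j>k+1$;*

*(c) $\ell_k(u^k)>\ell_j(u^k)$ for $0\le j\le N$, $j\ne k$.*

*Moreover:*

*(d) $F(\hat u)\cdot(u^j-\hat u)+\ell_0(u^j)-\ell_l(\hat u)>\varepsilon$ for $1\le j\le N+1$ and $0\le l\le N$.*

*For fixed $K,M,D$, the dimension $d$ is bounded by a polynomial in $h$ and $1/\varepsilon$. If $h$ is also fixed, then $d=O(\varepsilon^{-6})$.*

**Proof:** We work first in a complex Hilbert space and reduce the dimension at the end. Let

$$s=\frac{8\varepsilon}M,\qquad\Delta=\frac{192s^2}h,\qquad\beta=\frac\Delta K,\qquad T=\Big\lceil\frac{192}{hK}\Big\rceil,$$

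and write $\tau(t)=\min\{|t|/T,1\}$. These definitions and (8) give

$$\Delta\le\varepsilon,\qquad s\le\frac D8,\qquad s^2T\le s^2+\beta,\qquad\frac{2\beta}T+2s^2\le\frac{h\Delta}{48}.\tag{9}$$

*The rotating component.* On $(0,\infty)$, take the finite measure

$$d\nu=\frac{e^{-T\omega}-e^{-2NT\omega}}\omega\,d\omega.$$

Let $z^k\in L^2(\nu)$ be the function $\sqrt\beta\,e^{\mathrm ik\omega}$. Then $\langle z^{k+t},z^k\rangle=\beta\varphi(t)$, where

$$\varphi(t)=\int e^{\mathrm it\omega}\,d\nu=\log\frac{2NT-\mathrm it}{T-\mathrm it}.$$

We have $\varphi(0)=\ln2N$. Differentiation under the integral gives $|\varphi'|\le1/T$ and $|\varphi''|\le1/T^2$. The imaginary part

$$\psi(t)=\arctan\frac tT-\arctan\frac t{2NT}$$

is odd, and it lies in $[0,\pi/2]$ for $t\ge0$. For $1\le t\le N$, its first term is at least $\frac\pi4\tau(t)$ and its second is at most $\frac1{2T}\le\frac12\tau(t)$. Thus

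$$\psi(t)\ge\tau(t)/4,\qquad1\le t\le N.\tag{10}$$

*The sawtooth.* Adjoin orthonormal vectors $e_0,e_1,\dots$, orthogonal to $L^2(\nu)$. Let $a(l)=1-l/T$ for integers $0\le l\le T$, and let $a(l)=0$ otherwise. Put

$$\xi^k=s\sum_{l=0}^{T-1}a(l)e_{k+l},\qquad k\ge1.$$

Then $\langle\xi^{k+t},\xi^k\rangle=s^2\rho(t)$, where $\rho(t)=\sum_la(l)a(l+t)$. The function $\rho$ is even, it vanishes for $|t|\ge T$, and $T/3\le\rho(0)\le T$. For $t\ge0$,

$$b(t):=\rho(t)-\rho(t+1)=\frac1T\sum_{l=0}^{T-1-t}a(l).$$

So $0\le b(t)\le1$ and $0\le b(t)-b(t+1)\le1/T$. It follows that

$$q(t):=\frac\Delta{8T}(\rho(0)-\rho(t))$$

is even, is concave on the integers $t\ge0$, and satisfies

$$\frac\Delta{24}\tau(t)\le q(t)\le\frac\Delta8\tau(t).\tag{11}$$

*The data.* Define

$$u^k=z^k+\xi^k,\qquad\hat u=se_0,\qquad n^k=\frac M2e_k-\frac\Delta{8s^2T}\xi^{k+1},\qquad\ell_0(u)=\frac M4e_0\cdot(\hat u-u).$$

The choice of $N$ gives $4\beta\ln N\le3D^2/64$. Since $N\ge2$, (9) yields

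$$\|u^k\|^2\le\beta(1+\ln2N)+s^2\le4\beta\ln N+\frac{D^2}{64}\le\frac{D^2}{16}.$$

Also, $\|\hat u\|\le D/8$. The slope of $\ell_0$ has norm $M/4$. For $k\ge1$, the slope of $\ell_k$ has norm at most $M/2+M/64+KD/4<0.8M$.

With $t=j-k-1$, direct calculation gives

$$n^k\cdot(u^j-u^{k+1})=q(t)+4\varepsilon a(-t-1),\tag{12}$$

$$\ell_k(u^j)=\chi(t):=-\Delta\psi(t)+q(t)+4\varepsilon a(-t-1).\tag{13}$$

*Property (a).* Let $w=u^j$ with $t\ne0$. Put $\tau^*=\tau(t)$ if $t>0$, and $\tau^*=1$ if $t<0$. For $t<0$ we have $\tau(t)+a(-t-1)\ge1$. So, in both cases, (11) and (12) give

$$n^k\cdot(w-u^{k+1})\ge\frac\Delta{24}\tau^*.\tag{14}$$

Let $C=\beta\varphi+s^2\rho$ and $r=k-l\ge0$. Then

$$\langle w-u^{k+1},u^{l+1}-u^l\rangle=[C(t+r)-C(t+r+1)]-[C(r)-C(r+1)].$$

The part coming from $\varphi$ has modulus at most $\beta\min\{2/T,|t|/T^2\}\le2\beta\tau(t)/T$. If $t>0$, the part coming from $\rho$ has modulus $s^2|b(t+r)-b(r)|\le s^2\tau(t)$. If $t<0$, it has modulus at most $2s^2$. By (9),

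$$|\langle w-u^{k+1},u^{l+1}-u^l\rangle|\le\frac{h\Delta}{48}\tau^*.\tag{15}$$

For $w=\hat u$, the left side of (14) equals $q(T)$, and the left side of (15) equals $|C(r)-C(r+1)|\le\beta/T+s^2$. Both inequalities therefore hold with $\tau^*=1$. Since always $\tau^*\ge1/T$, property (a) holds with a margin of at least $\Delta/(96T)$.

*Property (b).* For $1\le t\le N$, (10), (11) and (13) give $\chi(t)\le-\Delta\tau(t)/8\le-\Delta/(8T)$.

*Property (c).* We have $\ell_k(u^k)=\chi(-1)\ge4\varepsilon$. On the other hand, $\ell_0(u^k)=2\varepsilon$, and $\ell_j(u^k)\le0$ for $1\le j<k$. For $j=k+r$ with $r\ge1$,

$$\begin{aligned}\ell_k(u^k)-\ell_j(u^k)&=4\varepsilon\tau(r)-\Delta[\psi(r+1)-\psi(1)]-[q(r+1)-q(1)]\\&\ge\Big(4\varepsilon-\frac\pi2\Delta-\frac\Delta8\Big)\tau(r)\ge\frac{2\varepsilon}T.\end{aligned}$$

Here we used $\psi(r+1)-\psi(1)\le\min\{r/T,\pi/2\}$ and, by concavity, $q(r+1)-q(1)\le q(r)$.

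*Property (d).* We have $F(\hat u)\cdot(u^j-\hat u)=0$ and $\ell_0(u^j)=2\varepsilon$. Also, $\ell_0(\hat u)=0$, and $\ell_l(\hat u)=q(T)\le\varepsilon/8$ for $l\ge1$. So (d) holds with a margin of at least $7\varepsilon/8$.

*Reduction of the dimension.* We use the lemma of Johnson and Lindenstrauss (1984) in its inner product form. Given $J\ge2$ real vectors and $0<\eta<1$, there is a linear map into $R^d$, with $d=O(\eta^{-2}\ln J)$, that changes each product $x\cdot y$ among them by at most $\eta\|x\|\|y\|$.

Choose orthonormal complex coordinates on the span of $e_0$, the $u^j$ and the $n^k$. Apply the lemma to the real and imaginary parts of these vectors. The resulting real matrix acts complex-linearly, so it commutes with $F$. It changes each Hermitian product among the vectors by at most $2\eta\|x\|\|y\|$.

Replace the vectors by their images, and define $\hat u$ and $\ell_0,\dots,\ell_N$ by the same formulas. Each side of (a)–(d) changes by at most an absolute constant times $\eta(MD+D^2/h)$, whereas all margins are at least $\Delta/(96T)$. Thus (a)–(d) and the stated norm bounds survive if $\eta$ is a sufficiently small absolute constant times

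$$\frac\Delta{T(MD+D^2/h)}.$$

The bounds on $d=O(\eta^{-2}\ln N)$ follow. □

In the next theorem, $F(u^{k+1})$ in (3) may also be replaced by $F(v^k)$ at any iteration with $c_k\le1/K$. For polyhedral $U$, this *explicit* master problem is a quadratic program.

**Theorem 6.** *Under (8), there are a problem $VI$ with constants $K,M,D$ and a starting point on which all algorithms of pace $h$ generate the same trial points $u^1,\dots,u^{N+1}$. Furthermore, $G>\varepsilon$ on the convex hull of these points. The mapping $F$ is linear and skew-symmetric, $\mathcal L$ is piecewise linear, and $U$ is a polytope in $R^{2d}$, with $d$ as in Lemma 5.*

**Proof:** Take the data of Lemma 5. Let $\mathcal L=\max_{0\le k\le N}\ell_k$, and let $U$ be the convex hull of $u^1,\dots,u^{N+1},\hat u$. Start at $u^1$.

Suppose that $u^1,\dots,u^k$ have been generated, where $k\le N$. By (c), the cuts obtained so far are $\ell_1,\dots,\ell_k$. By (b),

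$$L^k\ge\ell_k,\qquad L^k(u^{k+1})=\ell_k(u^{k+1})=0.\tag{16}$$

Let $H(u)=F(u)+(u-v^k)/c_k$ be the mapping in the master problem. Each difference $u^{k+1}-u^j$ is a sum of $k+1-j$ consecutive steps. The definition of pace therefore gives

$$H(u^{k+1})=F(u^{k+1})+\sum_{l=1}^k\alpha_l(u^{l+1}-u^l),\qquad\sum_l|\alpha_l|\le\frac1h.$$

For the explicit master problem, $H(u)=F(v^k)+(u-v^k)/c_k$. The same formula then holds with each $\alpha_l$ multiplied by $1-\mathrm ic_kK$, whose modulus is at most $\sqrt2$. In both cases, $\sum_l|\alpha_l|\le3/(2h)$.

By (16), for $u\in U$,

$$\begin{aligned}&H(u^{k+1})\cdot(u-u^{k+1})+L^k(u)-L^k(u^{k+1})\\&\qquad\ge\Big[n^k+\sum_l\alpha_l(u^{l+1}-u^l)\Big]\cdot(u-u^{k+1}).\end{aligned}\tag{17}$$

By (a), the right side is positive at every generating point of $U$ other than $u^{k+1}$. Hence it is positive at every $u\in U$ other than $u^{k+1}$, and $u^{k+1}$ solves the master problem.

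Since $H$ is monotone, the left side of (17) remains positive when $H(u^{k+1})$ is replaced by $H(u)$. So no other $u$ solves the master problem. This completes the induction.

Finally, $G(u)\ge F(\hat u)\cdot(u-\hat u)+\ell_0(u)-\mathcal L(\hat u)$. The right side is affine in $u$, and by (d) it exceeds $\varepsilon$ at every $u^j$. □

The proof uses the approximating function only through (16). So the theorem also permits cuts to be dropped or aggregated, provided that the newest one is kept.

It also applies to the linear program (2). Let $S$ be the skew-symmetric matrix of $F$, let $Y=Z=U$ and $\mathcal L_1=\mathcal L_2=\mathcal L$, and start at $(u^1,u^1)$. The mapping is $(Sz,Sy)$. Adding two copies of (17) shows that the trial points are $(u^k,u^k)$, whether the two functions are approximated jointly or separately. Testing at $(\hat u,\hat u)$ shows that the duality gap exceeds $2\varepsilon$ on their convex hull. The constants $M$ and $D$ increase by the factor $\sqrt2$.

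Let $N^*(h,\varepsilon)$ be the least number of iterations in which some algorithm of pace $h$ reaches accuracy $\varepsilon$ on every problem with constants $K,M,D$, in every dimension and from every starting point.

**Theorem 7.** *Fix positive $K,M,D$ with $KD\le M$. For all sufficiently small $\varepsilon>0$, the following hold.*

*(a) If $0<h\le\varepsilon/(4M^2)$, then $N^*(h,\varepsilon)\le\lceil4M^2D^2/\varepsilon^2\rceil$.*

*(b) If $2^{14}\varepsilon/M^2\le h<\infty$, then*

$$2^{-20}\,\frac{hKM^2D^2}{\varepsilon^2}\le\ln N^*(h,\varepsilon)\le800\,\frac{hKM^2D^2}{\varepsilon^2},$$

*and PMCP with $c=h$ meets the upper bound.*

*(c) Suppose that a bundle method has $c_k\ge c$ and never takes $W$ null steps in a row, where $1\le W\le2^{-14}cM^2/\varepsilon$. Then, in the worst case, it needs more than*

$$\exp\Big(2^{-20}\,\frac{cKM^2D^2}{W\varepsilon^2}\Big)\ge\exp\Big(\frac{KD^2}{64\varepsilon}\Big)$$

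*iterations to reach accuracy $\varepsilon$.*

**Proof:** For (a), use (5) with $c=\varepsilon/(4M^2)$. The lower bound in (b) is Theorem 6, and (c) is the case $h=c/W$.

For the upper bound in (b), run PMCP with $c=h$ for $T^3$ iterations, where $T=\lceil e^{256E}\rceil$. We have $T\ge\exp(KD^2/\varepsilon)$ and $1/c\le M^2/\varepsilon$. Hence, for small $\varepsilon$ and uniformly in $h$,

$$T\ge\frac1{cK}+\frac M{KD},\qquad T^3\ge\frac{D^2}{c\varepsilon}.$$

By Theorem 3,

$$\sigma_{T^3}^2\le\frac{16cKD^2}{256E}=\frac{\varepsilon^2}{16M^2}.$$

Then (5) gives accuracy $\varepsilon$, and $\ln T^3\le800E$. □

If $KD>M$, the lower bounds apply with $M/K$ in place of $D$. So the orders in Table 1 hold for all positive constants.

## 5. A Bundle Method

It remains to show that the exponential cost is caused by Step 4 alone. Fix $c>0$ and $\varepsilon>0$. Let PMSB be the generic algorithm with master problem (3), $c_k=c$, and

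$$v^{k+1}=\begin{cases}u^{k+1}&\text{if }\delta_{k+1}\le\frac1{2c}\|u^{k+1}-v^k\|^2+\frac\varepsilon2,\\v^k&\text{otherwise.}\end{cases}$$

A test with an absolute tolerance is used for minimization by Liang and Monteiro (2021).

While the center is fixed, the logarithmic gain in Lemma 2 can be applied repeatedly on shorter and shorter intervals. The resulting estimate is a relative of the relaxed quasi-orthogonality of Galerkin approximations, due to Feischl (2022) and extended to nonlinear problems by Feischl and Niederkofler (2026).

**Theorem 8.** *Let $\kappa=1+cK$. Put $n=4$ if $cK\le1/4$, and $n=\lceil\exp(17\kappa^3)\rceil$ otherwise. Let $q$ be the least nonnegative integer with $2^q\ge64c\kappa^2M^3D/\varepsilon^2$. Then PMSB reaches accuracy $\varepsilon$ within*

$$\Big\lceil\frac{D^2}{c\varepsilon}\Big\rceil(n^q+1)$$

*iterations. For fixed $c,K,M,D$, this is polynomial in $1/\varepsilon$, and it is $O(\varepsilon^{-5})$ when $cK\le1/4$.*

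**Proof:** Summing (4) over the first $\lceil D^2/(c\varepsilon)\rceil$ serious steps shows that $G\le\varepsilon$ at the average of their trial points. It suffices to rule out $n^q+1$ null steps in a row.

Suppose that they occur with center $v$. Let $p^0,\dots,p^{n^q}$ be their trial points, and let $\Lambda_j$ be the approximating function in the master problem that produced $p^j$. Define $P_{jk}$ as in Lemma 2, with

$$\lambda_j=\Lambda_j(p^j)+\frac1{2c}\|p^j-v\|^2.$$

Write $H^j=F(p^j)+(p^j-v)/c$. For $j\le k$, we have $P_{jk}=2a_{jk}+b_{jk}$, where

$$\begin{aligned}a_{jk}&=\Lambda_k(p^k)-\Lambda_j(p^j)+H^j\cdot(p^k-p^j)\ge0,\\b_{jk}&=(H^k-H^j)\cdot(p^k-p^j)\ge\|p^k-p^j\|^2/c.\end{aligned}$$

The first inequality follows from (3) and $\Lambda_j\le\Lambda_k$. The master problem for $p^k$ and Lemma 1 also give

$$P_{jk}\le2(a_{jk}+b_{jk})\le2[\Lambda_k(p^j)-\Lambda_j(p^j)]\le4MD.\tag{18}$$

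For $i\le j\le k$,

$$a_{ij}+b_{ij}+a_{jk}=a_{ik}+(H^j-H^i)\cdot(p^k-p^i).$$

The last term is at most $\kappa\sqrt{b_{ij}b_{ik}}\le\frac12b_{ij}+\frac12\kappa^2b_{ik}$. Therefore

$$P_{ij}\le\kappa^2P_{ik}.\tag{19}$$

We claim that if $k-i\ge nl$ for an integer $l\ge1$, then there are $i\le i'<k'\le k$ with

$$k'-i'\ge l,\qquad P_{i'k'}\le P_{ik}/2.\tag{20}$$

First let $cK\le1/4$. For $i<j<k$, identity (6) with base point $p^i$ gives

$$P_{ij}+P_{jk}-P_{ik}\le2K\|p^j-p^i\|\|p^k-p^j\|\le cK(P_{ij}+P_{jk}).$$

So one of $P_{ij}$ and $P_{jk}$ is at most $\frac23P_{ik}$. Two successive bisections prove (20).

Otherwise, apply Lemma 2 to the $n$ points $p^i,p^{i+l},\dots,p^{i+(n-1)l}$, with $T_1=1$ and $T_2=n-1$. We have $r^2\le cB$, and $B\le\kappa^2P_{ik}$ by (19). So the weighted sum in that lemma is at most $8n\kappa^3P_{ik}$. Its weights total

$$\sum_{t=1}^{n-1}\frac{n-t}t\ge n(\ln n-1)\ge16n\kappa^3.$$

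Some pair therefore satisfies (20).

Apply (20) $q$ times, starting from the whole run. By (18) and (19), there is an index $j$ with $P_{j,j+1}\le4\kappa^2MD\,2^{-q}$. By Lemma 1, the error at $p^{j+1}$ is at most $2M\sqrt{cP_{j,j+1}}\le\varepsilon/2$. That step is serious, which is a contradiction. □

## 6. Conclusion

Monotone growth of the approximating function is enough to make the averaged iterates of PMCP converge in gap, for every monotone Lipschitz problem $VI$ and every proximal parameter. It gives a polynomial bound for minimization and for saddle point problems with cuts on one side. In general it does not. Polynomial complexity within the generic algorithm requires that the ratio of the proximal parameter to the age of the center be allowed to fall to the order of $\varepsilon/M^2$. Short steps achieve this, and so do long runs of null steps. Above the threshold the cost is $\exp(\Theta(hKM^2D^2/\varepsilon^2))$, and no rule for moving the center improves on PMCP by more than a constant factor in the exponent.

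The lower bound concerns the generic algorithm, not all methods that call the subproblem. For fixed pace its example has polynomial dimension, but exponentially many vertices and affine pieces. The numerical constants, and the exponents in Theorems 4 and 8, are not claimed to be the best possible.

## References

[1] Asi, H. and Duchi, J. C., (2019), 'Stochastic (Approximate) Proximal Point Methods: Convergence, Optimality, and Adaptivity,' *SIAM Journal on Optimization*, 29, 2257-2290.

[2] Díaz, M. and Grimmer, B., (2023), 'Optimal Convergence Rates for the Proximal Bundle Method,' *SIAM Journal on Optimization*, 33, 424-454.

[3] Feischl, M., (2022), 'Inf-Sup Stability Implies Quasi-Orthogonality,' *Mathematics of Computation*, 91, 2059-2094.

[4] Feischl, M. and Niederkofler, D., (2026), 'Quasi-Orthogonality Is a Geometric Property,' arXiv:2611.25919.

[5] Gronwall, T. H., (1912), 'Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$,' *Mathematische Annalen*, 72, 228-243.

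[6] Guigues, V., Liang, J., and Monteiro, R. D. C., (2024), 'Universal Subgradient and Proximal Bundle Methods for Convex and Strongly Convex Hybrid Composite Optimization,' arXiv:2407.10073.

[7] Hearn, D. W., Lawphongpanich, S., and Nguyen, S., (1984), 'Convex Programming Formulations of the Asymmetric Traffic Assignment Problem,' *Transportation Research*, 18B, 357-365.

[8] Johnson, W. B. and Lindenstrauss, J., (1984), 'Extensions of Lipschitz Mappings into a Hilbert Space,' *Contemporary Mathematics*, 26, 189-206.

[9] Kiwiel, K. C., (2000), 'Efficiency of Proximal Bundle Methods,' *Journal of Optimization Theory and Applications*, 104, 589-603.

[10] Kwapień, S. and Pełczyński, A., (1970), 'The Main Triangle Projection in Matrix Spaces and Its Applications,' *Studia Mathematica*, 34, 43-68.

[11] Lawphongpanich, S., (1991), 'Proximal Minimization Algorithms with Cutting Planes,' Technical Report NPSOR-92-011, Naval Postgraduate School, Monterey, California.

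[12] Liang, J. and Monteiro, R. D. C., (2021), 'A Proximal Bundle Variant with Optimal Iteration-Complexity for a Large Range of Prox Stepsizes,' *SIAM Journal on Optimization*, 31, 2955-2986.

[13] Nesterov, Y., (2004), *Introductory Lectures on Convex Optimization*, Kluwer, Boston, Massachusetts.

[14] Rockafellar, R. T., (1976), 'Monotone Operators and the Proximal Point Algorithm,' *SIAM Journal on Control and Optimization*, 14, 877-898.

[15] Salmon, G., Strodiot, J.-J., and Nguyen, V. H., (2004), 'A Bundle Method for Solving Variational Inequalities,' *SIAM Journal on Optimization*, 14, 869-893.

[16] Zhang, B. H. and Sandholm, T., (2024), 'Exponential Lower Bounds on the Double Oracle Algorithm in Zero-Sum Games,' *Proceedings of the 33rd International Joint Conference on Artificial Intelligence*.
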